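# On the Impact of Forgetting a Single Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds, Kinber and Smith proved that machines with $g(n)$ bits of long-term memory learn classes of recursive functions that machines with $o(g(n))$ bits cannot. We reduce this gap to one bit and show that neither randomization nor teamwork closes it. Let $g$ be as in their theorem, with $n-g(n)\to\infty$, and let a recursive bound $h$ be below $g$ infinitely often. Then some class of $\{0,1\}$-valued functions is learned deterministically within $g$, while no finite team of probabilistic learners within $h$ succeeds with probability bounded away from zero. More generally, we give a necessary and sufficient condition for such a separation. For deterministic learning of integer-valued functions, one bit at one input size already matters. We also extend the hierarchy to data arriving in arbitrary order, a case their paper left open.

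**Key Words and Phrases:** inductive inference, memory limited learning, probabilistic learning, space hierarchy

## 1. Introduction

A learner that cannot keep all of its data must decide what to forget. How much of its power depends on the amount it may keep? Freivalds et al. [1995] made this question precise for machines that learn programs for recursive functions. They charged for every bit carried from one datum to the next, and compared this cost with the number $n$ of input bits read. Their main result (Theorem 5.3 there) is a hierarchy. If $g$ is recursive, nondecreasing and almost surjective, and $h=o(g)$ is recursive, then some class is learnable with $g(n)$ bits but not with $h(n)$ bits.

That theorem leaves three matters unsettled. It does not distinguish $n/2$ bits from $n/100$ bits. It concerns deterministic machines, although the same paper shows that coin tossing can replace logarithmic memory by constant memory. Finally, it assumes that the data arrive in increasing order of their arguments. We address all three.

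Say that $h$ *undercuts* $g$ if

$$\text{for every } c \text{ there is an } n \text{ with } h(n)<\min\{g(n),\,n-c\}. \tag{1}$$

For the bounds $g$ above, $h=o(g)$ implies (1). When $n-g(n)\to\infty$, condition (1) says only that $h(n)\le g(n)-1$ infinitely often.

Our main result, Theorem 5.1, replaces $h=o(g)$ by (1). It also strengthens the conclusion: every finite team of probabilistic learners within $h$, computable or not, has arbitrarily small success probability on some function of the class. The functions are $\{0,1\}$-valued, and for such functions (1) is necessary as well as sufficient. Theorem 5.2 gives a single integer-valued class that works for all $h$ at once, for any unbounded nondecreasing $g$. Section 6 treats arbitrary orders of presentation.

The probabilistic lower bound faces two obstacles. First, a learner that lacks one bit can guess it, so the losses must be made to accumulate. Second, the later data and the memory of the successful machine together determine the whole function, including all that was forgotten. A rival might use those data to decode a hash of the past. Section 4 has one lemma for each obstacle. We begin by fixing the model.

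## 2. The Gold Model

We use identification in the limit [Gold 1967; Blum and Blum 1975]. An *inductive inference machine* (IIM) reads the values $f(0),f(1),\dots$ of a recursive function and occasionally outputs a program, called a conjecture. It *identifies* $f$ if some conjecture computes $f$ and no different conjecture follows it. The classes identified by a single IIM form the collection $EX$.

There are several more liberal criteria. A probabilistic machine need only succeed with a prescribed probability [Pitt 1989]. A team succeeds when one of its members does [Smith 1982]. Behaviorally correct learning allows the conjectures to keep changing, provided that they are eventually all correct [Case and Smith 1983]. Our main lower bounds allow all three liberties together.

We identify a function with its sequence of values. A *fragment* is a finite sequence of natural numbers. Juxtaposition denotes concatenation, and $y^m$ and $y^\infty$ denote repetitions of $y$. A function has *finite support* if it ends in $0^\infty$, and is *almost surjective* if its range omits only finitely many natural numbers.

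## 3. Limited Memory Learning

Many restrictions on memory count stored objects. The iterative learners of Wiehagen [1976] retain only their last conjecture. Allowing them a fixed number of stored examples gives a hierarchy [Lange and Zeugmann 1996; Case et al. 1999]. The stored objects may be arbitrarily long, so these results do not compare bounds measured in bits.

In the model of Freivalds et al. [1995], Ambainis [1995] showed that saving long-term memory can cost more than any recursive amount of short-term memory. Kinber and Stephan [1995] related limited long-term memory in language learning to set-driven learning. Carlucci et al. [2007] studied language learners with a constant number of memory states, whose power grows with that constant; see also Kötzing and Seidel [2020]. Kleinberg et al. [2026] and Flammarion et al. [2026] consider bounded memory for language generation. To our knowledge, the 1995 theorem has remained the best general hierarchy for function learning with memory that grows with the input.

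We now state its model. The *size* of a value is its number of binary digits, and the size of a fragment is the sum of the sizes of its entries. Thus $0$ and $1$ each have size one, as in the proof of the 1995 theorem.

The *long-term memory*, or *state*, of an IIM is a binary string, initially empty. From this string and the current value, the machine computes a new string and at most one conjecture. The workspace for this step, the *short-term memory*, is unlimited and is then erased. Nothing else survives the step, so any finite control is part of the long-term memory. We number the strings from $0$, first by length and then lexicographically, so that

$$\text{state number } q \text{ has at most } \ell \text{ bits} \iff q\le 2^{\ell+1}-2. \tag{2}$$

A class $U$ is in $EX:g$ if some IIM identifies every $f\in U$ and holds at most $g(n)$ bits after each initial segment of $f$ of size $n$.

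Our lower bounds apply to stronger devices. At each step, an *$h$-learner* is told $x$, $f(x)$ and the size $n$ of $f(0)\cdots f(x)$. It draws a new state of at most $h(n)$ bits, and possibly a conjecture, from a distribution depending only on these data and its old state. This dependence need not be computable. As usual, past coin tosses are available only if they have been stored.

A run *succeeds* on $f$ if there is a conjecture such that it and all later conjectures compute $f$. Let $\pi(M,f)$ be the probability that $M$ succeeds on $f$. A class $U$ *defeats* $h$ if, for every finite list $M_1,\dots,M_J$ of $h$-learners and every $\varepsilon>0$, some $f\in U$ satisfies

$$\pi(M_1,f)+\dots+\pi(M_J,f)\le\varepsilon .$$

An ordinary or probabilistic IIM that respects $h$ on $U$ becomes an $h$-learner if its memory is erased whenever it would overflow. Hence a class that defeats $h$ is not in $EX:h$, and cannot be learned within $h$ by a team or with any fixed positive probability. One cannot demand $\varepsilon=0$, since a randomly guessed program is correct with positive probability.

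## 4. Preliminary Results

The first lemma says that a device which is repeatedly short of states loses track of a running sum. The proof follows the Euclidean norm of a posterior distribution, a measure familiar from memory lower bounds for learning from random examples [Moshkovitz and Moshkovitz 2017; Raz 2017]. A related collapse to random guessing below a memory threshold appears in Ng et al. [2026] for sequence classification.

LEMMA 4.1. *Let $X_1,\dots,X_k$ be independent, with $X_i$ uniform on a finite set $V_i$ of integers, and put $S_i=X_1+\dots+X_i$. Let $Y_0$ be constant, and let $Y_i$ be obtained from $Y_{i-1}$, $X_i$ and fresh randomness. If $Y_i$ takes at most $\frac23|V_i|$ values for $1\le i\le k$, then*

$$\sum_y\max_s\Pr[S_k=s,\ Y_k=y]\le(48/k)^{1/4}.$$

PROOF. Let $\mu$ be a finitely supported distribution on the integers, with largest value $a=\mu(s_0)$. We claim that translates of $\mu$ by different amounts are at distance at least $a^2/2$ in the supremum norm. For $d\ne0$, put $D=\max_s|\mu(s+d)-\mu(s)|$, which is positive. Then $\mu(s_0+jd)\ge a-jD$ for $j\ge0$. Hence

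$$1\ge\sum_{j\ge0}\max\{0,a-jD\}\ge\int_0^{a/D}(a-tD)\,dt=\frac{a^2}{2D},$$

which proves the claim.

Let $\mu_i$ be the conditional distribution of $S_i$ given $Y_i$, regarded as a random vector. Put $p_i=E\|\mu_i\|_\infty$. The quantity to be bounded is $p_k$.

Let $\nu_i$ be the translate of $\mu_{i-1}$ by $X_i$. Since $X_i$ is independent of $(S_{i-1},Y_{i-1})$, this is the conditional distribution of $S_i$ given $(Y_{i-1},X_i)$. Conditioning on $Y_i$ as well does not change it, so $\mu_i=E[\nu_i\mid Y_i]$. Convexity gives $p_i\le p_{i-1}$, and orthogonality gives

$$E\|\mu_{i-1}\|_2^2-E\|\mu_i\|_2^2=E\|\nu_i-\mu_i\|_2^2. \tag{3}$$

Fix a value of $Y_{i-1}$ and let $a=\|\mu_{i-1}\|_\infty$. Then $\nu_i$ is uniform on $|V_i|$ translates. By the claim, each possible value of $\mu_i$ is at supremum distance less than $a^2/4$ from at most one of them. There are at most $\frac23|V_i|$ possible values of $\mu_i$. So $\|\nu_i-\mu_i\|_2\ge a^2/4$ with conditional probability at least $1/3$.

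By Jensen's inequality, the right side of (3) is therefore at least $p_{i-1}^4/48\ge p_k^4/48$. Summing over $i$ gives $kp_k^4/48\le\|\mu_0\|_2^2=1$. □

A learner that has lost the sum might still recognize its past in a list of candidates. The next lemma chooses a list for which it cannot. The idea of trapping many inputs in a small random set of outputs comes from lower bounds for dispersers [Radhakrishnan and Ta-Shma 2000], and was applied to compression by Bauwens and Zimand [2019]. Here the list must, in addition, contain one candidate from each of $L$ prescribed sources.

LEMMA 4.2. *For all $C\ge1$ and $0<\varepsilon<1$ there is a $\delta>0$ with the following property. Let $Z_1,\dots,Z_L$ be random elements of a finite set. For each element $v$ of that set, let $P(\cdot\mid v)$ be a distribution on a set $Q$, where $|Q|\le CL$. If*

$$\sum_{y\in Q}\max_s E\,P(y\mid Z_s)\le\delta L,$$

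*then one can choose a possible value $v_s$ of each $Z_s$ so that*

$$\sum_{y\in Q}\max_s P(y\mid v_s)\le\varepsilon L.$$

PROOF. Put $r=\lceil4C/\varepsilon\rceil$. Choose an integer $t$ with $(1-r^{-r})^t\le\varepsilon/4$, and put $\delta=\varepsilon/(4tr^2)$.

Let $Q_1$ consist of the $y$ with $\max_sE\,P(y\mid Z_s)\ge1/(tr^2)$. By hypothesis, $|Q_1|\le\varepsilon L/4$. Define

$$H(v)=\{y\in Q\setminus Q_1: P(y\mid v)\ge1/r\}.$$

This set has at most $r$ elements. By Markov's inequality, $\Pr[y\in H(Z_s)]<1/(tr)$ for all $y$ and $s$. Thus $H(Z_s)$ avoids any given set of fewer than $tr$ points with positive probability. For each $s$, we can therefore choose successively possible values $v_{s,1},\dots,v_{s,t}$ of $Z_s$, not necessarily distinct, whose sets $H(v_{s,j})$ are pairwise disjoint.

Form $Q_0$ by including each point of $Q$ independently with probability $1/r$. Call $s$ *bad* if none of its sets $H(v_{s,j})$ is contained in $Q_0$. By disjointness, $s$ is bad with probability at most $(1-r^{-r})^t\le\varepsilon/4$. Also $E|Q_0|\le\varepsilon L/4$. Fix $Q_0$ so that $|Q_0|$ plus the number of bad indices is at most $\varepsilon L/2$.

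If $s$ is not bad, choose $v_s$ among the $v_{s,j}$ with $H(v_s)\subseteq Q_0$. Otherwise take any possible value of $Z_s$. For $y\notin Q_0\cup Q_1$, we have

$$\max_sP(y\mid v_s)\le\frac1r+\sum_{s\text{ bad}}P(y\mid v_s).$$

For the other $y$, the maximum is at most $1$. The sum over all $y$ is thus at most

$$|Q_0|+|Q_1|+CL/r+|\{s: s\text{ is bad}\}|\le\varepsilon L. \qquad\square$$

We now combine the lemmas into a criterion for defeating $h$. A *summation scheme* for $h$ consists of numbers $0=n_0<n_1<\cdots$, finite sets $V_1,V_2,\ldots$ of natural numbers, and injective maps $\alpha_i$ from $V_i$ to fragments, such that for every $i\ge1$:

- **(S1)** all fragments $\alpha_i(v)$ have size $n_i-n_{i-1}$ and the same number of entries;
- **(S2)** $2^{h(n_i)+1}\le\frac23|V_i|$;
- **(S3)** the tuples in $V_1\times\dots\times V_i$ have at most $2|V_i|$ different sums.

For $v=(v_1,\dots,v_k)$, write $\alpha(v)=\alpha_1(v_1)\cdots\alpha_k(v_k)$. A *$k$-table* is a nonempty subset of $V_1\times\dots\times V_k$ whose tuples have pairwise different sums.

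PROPOSITION 4.3. *Fix a summation scheme for $h$. Suppose that for every $k\ge1$ and every $k$-table $T$ there are distinct infinite sequences $\tau_{T,1},\dots,\tau_{T,k}$ such that $\alpha(v)\tau_{T,a}\in U$ for all $v\in T$ and $1\le a\le k$. Then $U$ defeats $h$.*

PROOF. Let $h$-learners $M_1,\dots,M_J$ and $0<\varepsilon<1$ be given. Take $\delta$ from Lemma 4.2 for the parameters $2J$ and $\varepsilon/(2J)$. Choose $k$ with

$$8(48/k)^{1/4}\le\delta,\qquad J/k\le\varepsilon/2.$$

Let $X$ be uniform on $V_1\times\dots\times V_k$, let $S$ be its sum, and put $m=|V_k|$. Let $P_j(y\mid v)$ be the probability that $M_j$ is in state $y$ after $\alpha(v)$. By (S1) and (S2), Lemma 4.1 applies to the states of $M_j$ after the successive blocks of $\alpha(X)$.

Let $\Sigma=\{s:\Pr[S=s]\ge1/(4m)\}$ and $L=|\Sigma|$. By (S3), $\Pr[S\in\Sigma]\ge1/2$. No sum has probability above $1/m$, so $L\ge m/2$.

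For $s\in\Sigma$, let $Z_s$ be $X$ conditioned on $S=s$. Let $Q$ consist of the pairs $(j,y)$, where $1\le j\le J$ and $y$ has at most $h(n_k)$ bits. Put $P((j,y)\mid v)=P_j(y\mid v)/J$. Then $|Q|\le Jm\le2JL$. Conditioning on a sum in $\Sigma$ multiplies probabilities by at most $4m$, so Lemma 4.1 gives

$$\sum_{(j,y)\in Q}\max_{s\in\Sigma}E\,P((j,y)\mid Z_s)\le4m(48/k)^{1/4}\le\delta L.$$

Lemma 4.2 now provides a $k$-table $T$ with $L$ elements such that

$$\sum_j\sum_y\max_{v\in T}P_j(y\mid v)\le\varepsilon L/2. \tag{4}$$

Choose $v\in T$ and $a\in\{1,\dots,k\}$ uniformly and independently. A successful run of $M_j$ on $\alpha(v)\tau_{T,a}$ is of one of two kinds.

*Case 1. No conjecture is made after $\alpha(v)$.* Then the last conjecture made on $\alpha(v)$ is correct. That conjecture is independent of $a$ and is correct for at most one $a$. Such runs have probability at most $1/k$.

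*Case 2. Some conjecture is made after $\alpha(v)$.* Given $a$ and the state $y$ reached after $\alpha(v)$, the distribution of these later conjectures does not depend on $v$. Moreover, any nonempty sequence of them succeeds for at most one $v\in T$. Such runs therefore have probability at most $\frac1L\sum_y\max_{v\in T}P_j(y\mid v)$.

By (4), the average of $\sum_j\pi(M_j,\alpha(v)\tau_{T,a})$ is at most $J/k+\varepsilon/2\le\varepsilon$. Some choice of $v$ and $a$ does not exceed the average. □

## 5. Bounds on Long-Term Memory

Two observations will be used repeatedly. If $h$ undercuts $g$, then (1) has arbitrarily large solutions $n$ for each $c$, because a solution for $c'\ge c$ exceeds $c'$. If $g$ is nondecreasing and almost surjective, then it is unbounded and, for some $n^*$,

$$g(n+1)\le g(n)+1\qquad(n\ge n^*). \tag{5}$$

In particular $g(n)\le n+O(1)$, so every $h=o(g)$ undercuts $g$.

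THEOREM 5.1. *Let $g$ be a nondecreasing, almost surjective recursive function, and let $h$ be recursive. The following are equivalent.*

(i) *$h$ undercuts $g$.*

(ii) *Some class of $\{0,1\}$-valued functions belongs to $EX:g$ and defeats $h$.*

*When these hold, the class can be chosen to consist of functions of finite support, each learned within $g$ with a single conjecture.*

PROOF. Assume (i). We construct a summation scheme and an IIM $A$ that maintains the running sum. As in Freivalds et al. [1995], blocks of zeros let the memory allowance grow. At input size $n_i$, however, the sum will occupy more than half of the available states. So $A$ cannot afford a bit that tells it whether it is reading a summand or waiting. We use the same states for both purposes and let the input $0$ permute them.

*The machine.* The states of $A$ are divided into stages $i=0,1,\dots$, whose parameters are chosen below. We start with $B_0=1$ and $d_0=n_0=0$.

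Stage $i$ has *register states* $(i,z,u)$, where $0\le z<B_i$ and $0\le u<2^{d_i}$. Such a state *represents* the number $B_iu+z$. It is *full* if $2u+1\ge2^{d_i}$. The initial state is $(0,0,0)$.

Let $E_i$ be the number of pairs $(T,a)$ with $T$ an $i$-table and $1\le a\le i$, so $E_0=0$. The *commands* of stage $i$ are the words

$$\gamma_i(c)=1^{d_i+1}\,0\,1^c\,0,\qquad 0\le c<R_{i+1}+E_i.$$

The last $E_i$ values of $c$ serve as names $c(T,a)$ for these pairs, in a fixed effective order. The machine operates as follows.

1. In a register state $(i,z,u)$ that is not full, on input $y\in\{0,1\}$, go to $(i,z,2u+y)$.
2. In a full state $(i,z,u)$, on input $0$, replace $u$ by its largest odd divisor. If $u=0$, leave it unchanged.
3. In a full state $(i,z,u^*)$, on input $1$, begin recording. Remember this state and the word read from this $1$ onward, until the word is a command $\gamma_i(c)$ with its first $j$ symbols removed, for some $0\le j\le d_i$. Then compute $s=B_i\lfloor u^*/2^j\rfloor+z$.
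   - If $c<R_{i+1}$, go to $(i+1,s+c,0)$.
   - If $c=c(T,a)$, find the tuple $v\in T$ with sum $s$, output a program for the function $\alpha(v)\tau_{T,a}$ defined below, and go to $(0,0,0)$.

On any input that does not fit these rules, $A$ goes to $(0,0,0)$. Each stage thus has finitely many recording states.

We need two properties of these rules. First, the word $0^w$ returns every register state of stage $i$ to itself whenever $d_i!$ divides $w$. Indeed, input $0$ fixes $u=0$, and every other $u$ lies on a cycle $o,2o,4o,\dots$ of length at most $d_i$, with $o$ odd.

Second, a command $\gamma_i(c)$ read from $(i,z,u)$ makes rule 3 compute exactly $B_iu+z$. For some $j\le d_i$, the first $j$ ones lead to a full state with $u^*=2^ju+2^j-1$. The rest of the command is then recorded, and $\lfloor u^*/2^j\rfloor=u$.

*The parameters.* These are determined by recursion on $i$.

*Begin stage $i\ge1$.* Let $b\ge0$ be least with $2^b\ge B_{i-1}2^{d_{i-1}}$. Put

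$$R_i=6\cdot2^b,\qquad B_i=7\cdot2^b.$$

All states of the earlier stages are now determined. Let $K_i$ be their number. Find $t_i\ge\max\{n^*,n_{i-1}\}$ such that $d_{i-1}!$ divides $t_i-n_{i-1}$ and

$$2^{g(t_i)}\ge4(K_i+B_i). \tag{6}$$

Put $q_i=t_i+d_{i-1}+R_i+2$. Find $n_i$ such that

$$\ell_i:=\min\{g(n_i),\,n_i-q_i\}>\max\{h(n_i),\,b+2\}.$$

Finally, put

$$d_i=\ell_i-b-2,\qquad V_i=\{B_iu+r: 0\le u<2^{d_i},\ 0\le r<R_i\}.$$

*End stage $i$.*

The searches are effective. They terminate because $g$ is nondecreasing and unbounded and $h$ undercuts $g$. The first transition in rule 3 is legitimate, since $s+c<B_i2^{d_i}+R_{i+1}\le B_{i+1}$. For $i\ge1$ we have $d_i\ge1$ and

$$|V_i|=\tfrac32\,2^{\ell_i},\qquad B_i2^{d_i}=\tfrac74\,2^{\ell_i}. \tag{7}$$

*The class.* Let $\operatorname{bin}_i(u)$ be $u$ written with exactly $d_i$ binary digits. Define

$$\alpha_i(B_iu+r)=0^{t_i-n_{i-1}}\ \gamma_{i-1}(r)\ 0\cdots0\ \operatorname{bin}_i(u),$$

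with enough middle zeros to make the length $n_i-n_{i-1}$. There is room for this: counting from the start of the function, the command ends at position

$$t_i+d_{i-1}+r+3\le q_i\le n_i-d_i.$$

For a $k$-table $T$ and $1\le a\le k$, put

$$\tau_{T,a}=0^{t_{k+1}-n_k}\ \gamma_k(c(T,a))\ 0^\infty.$$

Let $U$ consist of all the functions $\alpha(v)\tau_{T,a}$ with $v\in T$.

Suppose that $A$ reads $\alpha_i(B_iu+r)$ from a register state of stage $i-1$ representing $s$. The first zeros return it to that state. The command takes it to $(i,s+r,0)$, and the middle zeros leave it there. The last digits take it to $(i,s+r,u)$, which represents $s+B_iu+r$.

By induction, the state after $i$ blocks represents $v_1+\dots+v_i$. On $\tau_{T,a}$, the machine therefore makes one correct conjecture and then stays in $(0,0,0)$.

The same induction shows that all sums of $i$ summands are below $B_i2^{d_i}$, so (7) gives (S3). Condition (S2) follows from (7) and $h(n_i)<\ell_i$. Condition (S1) and the injectivity of $\alpha_i$ hold by construction. By Proposition 4.3, $U$ defeats $h$.

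*The memory bound.* Number the states stage by stage, with $K_0=0$. The register state $(i,z,u)$ receives the number $K_i+B_iu+z$, and the recording states of stage $i$ come next. With this numbering $A$ is computable.

Consider a function of $U$ with $k$ blocks, after $n$ values have been read. Put $G=2^{g(n)}$. By (2), we must show that the state number is at most $2G-2$.

For $n\le t_1$, the number is $0$. For $n>t_{k+1}$, it is below $K_{k+1}\le G/4$. Otherwise $t_i<n\le t_{i+1}$ for some $1\le i\le k$, and (6) gives $K_i+B_i\le G/4$.

If $n\le n_i-d_i$, the state belongs to stage $i-1$ or has the form $(i,z,0)$. Its number is then below $K_i+B_i\le G/4$.

If $n>n_i-d_i$, put $j=\max\{0,n_i-n\}$. The state is $(i,z,u)$ with $u<2^{d_i-j}$. By (5) and monotonicity, $g(n)\ge\ell_i-j$. By (7), the state number is at most

$$K_i+\tfrac74\,2^{\ell_i-j}-1\le\left(\tfrac14G-1\right)+\tfrac74G-1=2G-2.$$

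Thus $U\in EX:g$. This proves (ii) and the final assertion.

*The converse.* Suppose that (i) fails. Then there is a $c\ge1$ with $h(n)\ge\min\{g(n),n-c\}$ for all $n$. Let $M$ identify a class $U$ of $\{0,1\}$-valued functions within $g$. For each $\sigma\in\{0,1\}^c$, we define a deterministic $h$-learner $M_\sigma$ that simulates $M$ as though the input began with $\sigma$.

Up to size $c$ its memory is empty. At size $c$ it outputs the last conjecture of $M$ on $\sigma$, if there is one, and afterward it copies the conjectures of the simulation. At size $n\ge c$, it encodes the simulated state $q$ as follows.

- If $g(n)<n-c$, it stores $q$ itself.
- Otherwise it stores the first binary word $\beta$ of length $n-c$ such that $\sigma\beta$ takes $M$ to $q$.

An $h$-learner is told $n$, so it knows which encoding is in use. If the required string does not exist or has more than $h(n)$ bits, it stores the empty string. This never happens on a function of $U$ that begins with $\sigma$.

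Every $f\in U$ is therefore identified by one of these $2^c$ learners, and $U$ does not defeat $h$. □

For example, the theorem separates $\lfloor n/2\rfloor$ from the bound obtained by subtracting one bit at $n=2,4,8,\dots$ and nowhere else. The classes of the 1995 proof cannot give this conclusion. Each of their functions lists two programs, one of which is correct, so guessing succeeds with fixed positive probability in constant memory.

If larger function values are allowed, one class serves for all $h$, and the only assumption needed on the shape of $g$ is monotonicity.

Define the *weight* of a number with binary expansion $1\beta0$ to be the number written by the digits $\beta$, or $0$ if $\beta$ is empty. All other numbers have weight $0$. For $m\ge2$ and $0\le v<2^{m-2}$, let $e(m,v)$ be the unique even number of size $m$ and weight $v$. The weight of a fragment is the sum of the weights of its entries.

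A *catalog* is a finite set of fragments that have only even entries and have pairwise different weights. Fix an effective bijection $(\Gamma,a)\mapsto\langle\Gamma,a\rangle$ from the pairs of a catalog and a natural number onto the odd numbers. Put

$$W=\{\sigma\langle\Gamma,a\rangle^\infty:\Gamma\text{ a catalog},\ \sigma\in\Gamma,\ a\in\mathbb N\}.$$

Let $U_g$ consist of those $f\in W$ in which, for every $n$, any initial segment of size $n$ has weight at most $2^{g(n)+1}-2$.

THEOREM 5.2. *Let $g$ be nondecreasing. Then $U_g\in EX:g$, and the following hold for every $h$. Neither bound need be recursive.*

(a) *If $h(n)<\min\{g(n),n-2\}$ for even one $n$, then $U_g\notin EX:h$.*

(b) *If $g$ is unbounded and $h$ undercuts $g$, then $U_g$ defeats $h$.*

PROOF. Let $A'$ be the IIM whose state number is the total weight read so far. On reading $\langle\Gamma,a\rangle$, it looks for the member $\sigma$ of $\Gamma$ with that weight. If there is one, it outputs a canonical program for $\sigma\langle\Gamma,a\rangle^\infty$. This machine identifies $W$, and by (2) it respects $g$ on $U_g$.

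(a) This part is the pigeonhole argument for coding with side information [Witsenhausen 1976]. Suppose that $M$ identifies $U_g$ within $h$, and put $\ell=h(n)+1$. For $v<2^\ell$, every function $e(n,v)\langle\Gamma,a\rangle^\infty$ of $W$ lies in $U_g$. Only $2^\ell-1$ states are available after these $2^\ell$ first values. So two of the values, $y$ and $y'$, lead to the same state.

Take $\Gamma=\{y,y'\}$. Choose $a$ so that no conjecture made on the first value $y$ or $y'$ computes a function ending in $\langle\Gamma,a\rangle^\infty$. Then $M$ must make further conjectures on both $y\langle\Gamma,a\rangle^\infty$ and $y'\langle\Gamma,a\rangle^\infty$. These conjectures are the same for the two functions, so $M$ fails on one of them.

(b) Put $n_0=\ell_0=0$. We choose $n_i$ and $\ell_i$ successively so that, with $m_i=n_i-n_{i-1}$,

$$\ell_{i-1}+2\le\ell_i\le m_i-3,\qquad h(n_i)<\ell_i. \tag{8}$$

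To do so, take a sufficiently large solution $n_i$ of (1) for $c=n_{i-1}+3$, and put $\ell_i=\min\{g(n_i),m_i-3\}$. Define

$$V_i=\{0,\dots,3\cdot2^{\ell_i-1}-1\},\qquad\alpha_i(v)=e(m_i,v).$$

The numbers $e(m_i,v)$ exist, since $v<2^{\ell_i+1}\le2^{m_i-2}$. By (8), $|V_1|+\dots+|V_i|<\frac43|V_i|=2^{\ell_i+1}$. Hence every tuple satisfies

$$v_1+\dots+v_i\le2^{\ell_i+1}-2. \tag{9}$$

Conditions (S1)–(S3) follow from (8) and (9).

For a $k$-table $T$, the set $\alpha(T)$ is a catalog. Put $\tau_{T,a}=\langle\alpha(T),a\rangle^\infty$. Since $\ell_i\le g(n_i)$ and the tail has no weight, (9) shows that $\alpha(v)\tau_{T,a}\in U_g$ for all $v\in T$. Proposition 4.3 applies. □

COROLLARY 5.3. *Let $g$ be nondecreasing.*

(a) *If $g(n)\le\max\{0,n-2\}$ for all $n$, then $EX:g\subseteq EX:h$ if and only if $g(n)\le h(n)$ for all $n$.*

(b) *Suppose that $g(n)\to\infty$ and $n-g(n)\to\infty$. If a finite team of $h$-learners learns $U_g$ with some fixed positive probability, then $h(n)\ge g(n)$ for all but finitely many $n$.*

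PROOF. In (a), sufficiency is immediate, and necessity is Theorem 5.2(a). In (b), if $h(n)<g(n)$ infinitely often, then $h$ undercuts $g$, and Theorem 5.2(b) gives a contradiction. □

## 6. Order Independent Limited Memory Machines

Freivalds et al. [1995] close by asking about memory in the worst case over all orders of presentation. They note that their lower bounds carry over to that setting, while it is unclear whether their other theorems do. We show that the hierarchy survives.

Let the pairs $(x,f(x))$ arrive in any order, each exactly once, and let $n$ be the total size of the values read. Write $U\in EX^{\mathrm{any}}:g$ if one IIM identifies every $f\in U$ within $g$ in every order. Let $U'_g$ consist of those $f\in W$ such that, whenever the values on a finite set of arguments have total size $n$, their total weight is at most $2^{g(n)+1}-2$.

In the next theorem, the successful machine copes with every order. Its rivals fail even in increasing order, and even when they are told the arguments.

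THEOREM 6.1. *Let $g$ be nondecreasing. Then $U'_g\in EX^{\mathrm{any}}:g$, and the following hold for every $h$.*

(a) *If $h(n)<\min\{g(n),n-2\}$ for some $n$, then no deterministic machine identifies $U'_g$ within $h$.*

(b) *If $g$ is unbounded and, for every $c\ge0$, the function $m\mapsto h(m+c)$ undercuts $g$, then $U'_g$ defeats $h$.*

PROOF. The machine $A'$ respects $g$ on $U'_g$ in every order. On $\sigma\langle\Gamma,a\rangle^\infty$, it eventually has read all entries of $\sigma$. From then on its state number is the weight of $\sigma$, and each of the infinitely many remaining data produces the same correct conjecture.

For (a), the functions used in Theorem 5.2(a) lie in $U'_g$, and that proof applies unchanged.

For (b), suppose that $n_{i-1}$ and $\ell_{i-1}$ have been chosen. By hypothesis, there are arbitrarily large $m_i$ with

$$h(m_i+n_{i-1})<\ell_i:=\min\{g(m_i),\,m_i-3\}.$$

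Take one with $\ell_i\ge\ell_{i-1}+2$, and put $n_i=n_{i-1}+m_i$. Then (8) holds, so the construction in Theorem 5.2(b) gives a summation scheme satisfying (9).

It remains to check that its functions $\alpha(v)\tau_{T,a}$ lie in $U'_g$. A finite set of data containing no entry of $\alpha(v)$ has weight $0$. Otherwise, let $i$ be largest such that the set contains the $i$th entry. Its size $n$ is at least $m_i$, so $g(n)\ge\ell_i$. By (9), its weight is at most $2^{g(n)+1}-2$. Proposition 4.3 completes the proof. □

COROLLARY 6.2. *Corollary 5.3(a) holds with $EX^{\mathrm{any}}$ in place of $EX$. Moreover, for unbounded nondecreasing $g$, the class $U'_g$ defeats $h$ in each of the following cases:*

(a) *$g=o(n)$, and $h(n)<g(n)$ for all but finitely many $n$;*

(b) *$g$ is almost surjective, and $g-h$ is unbounded above.*

PROOF. The first assertion follows from Theorem 6.1(a). For the others, fix $c,c'\ge0$. By Theorem 6.1(b), it suffices to find an $m$ with $h(m+c)<\min\{g(m),m-c'\}$.

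In case (a), $g(m+c)=g(m)$ for infinitely many $m$, since otherwise $g$ would grow at least linearly. Every sufficiently large such $m$ works.

In case (b), choose $c_0\ge0$ with $g(n)\le n+c_0$ for all $n$. Take $n\ge n^*+c$ with $g(n)-h(n)>c+c'+c_0$, and put $m=n-c$. By (5),

$$h(m+c)<g(m)-c'-c_0\le\min\{g(m),\,m-c'\}. \qquad\square$$

Case (b) includes every pair of bounds in the 1995 theorem. So that theorem holds for arbitrary orders, with any unbounded additive gap, and against probabilistic teams.

## 7. Conclusions

The long-term memory hierarchy is sensitive to single bits. For nondecreasing bounds up to $n-2$, deterministic learning power is ordered exactly as the bounds are, whether the order of the data is fixed or arbitrary. For $\{0,1\}$-valued functions and the bounds $g$ of Freivalds et al. [1995], condition (1) describes exactly when a shortage cannot be repaired by probabilistic teams that are told the input size.

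Theorem 5.1 uses only one-bit values. It therefore also holds in the variant, raised in that paper, in which short-term memory is erased after every input bit. Theorems 5.2 and 6.1 use long values, and we make no such claim for them.

Two questions remain. For linearly growing $g$, we do not know whether a class learnable in every order can defeat $g-1$; Corollary 6.2 needs an unbounded gap there. We also do not know whether the probabilistic lower bounds survive if a learner may reread its past coin tosses without charge.
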